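\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Existence Proof for Sobolev Type Fractional Dynamic Equations
with Fractional Nonlocal Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}



\maketitle

\begin{abstract}
We give a short proof of the theorem of Debbouche and Torres on existence of
mild solutions to Sobolev type fractional nonlocal equations. The problem is
written as one integral equation whose kernel is an integrable function with
values in the compact operators, and Schauder's theorem is applied. Under
operator hypotheses implied by the original ones, the proof covers every order
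$0<\alpha<1$, Carath\'eodory nonlinearities of linear growth, and bounded
continuous nonlocal terms. It also yields optimal multi-integral controls, for
bounded closed convex constraints and nonnegative costs that are convex in the
controls and strong--weak lower semicontinuous. Uniqueness can fail under the
original hypotheses; we prove it under stronger ones.
\end{abstract}


\section{Introduction}

Fractional evolution equations describe systems with memory, and those of Sobolev
type arise when the time derivative acts on the image of the state under a second
operator. For their mild solutions we refer to \cite{ElBorai,ZhouJiao}, for
optimal control to \cite{WangZhou}, and for the Sobolev case to \cite{FWZ}.
Debbouche and Torres \cite{DT} studied the equation
\begin{equation}
\label{eq:1}
{}^{C}D^{\alpha}_{t}[Lu(t)]=Eu(t)+f(t,B_{1}(t)u(t),\ldots,B_{r}(t)u(t)),
\quad t\in J=[0,a],
\end{equation}
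together with the nonlocal condition
\begin{equation}
\label{eq:2}
{}^{L}D^{1-\alpha}_{t}[Mu(0)]=u_{0}+h(u(t)),
\end{equation}
the first derivative being Caputo's and the second that of Riemann and Liouville.
Their main theorem \cite[Theorem~1]{DT} provides a mild solution on all of $J$ for
$\frac12<\alpha<1$, with no smallness condition on the data. (Results of
\cite{DT} are numbered as in the arXiv version.)

The proof in \cite{DT} splits each increment of the solution operator into six
terms and estimates these with H\"older's inequality, which needs
$\alpha>\frac12$ and $\alpha q<\frac12$, where $q$ is the exponent of the state
space. Compactness is obtained by a truncation in two variables, and the a priori
bound by a singular Gronwall inequality. A similar scheme is followed in the
sequel \cite[Lemmas~3.1 and~3.2]{DNT}. We know of no other proof of the theorem.
The contraction principle cannot supply one, because the hypotheses allow
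several solutions (Remark~\ref{rem:nonunique}).

Here we regard the kernel of the whole equation, nonlocal term included, as an
$L^{1}$ function with values in the Banach space of compact operators.
Equicontinuity is then continuity of translations in $L^{1}$, and pointwise
compactness is density of simple functions. A weighted norm gives an invariant
ball. The splitting, the truncation, and the inequalities of H\"older and
Gronwall all disappear, along with the restrictions on $\alpha$ and $\alpha q$
and the Lipschitz conditions. No lemma of \cite{DT} is used.

The tools are classical, and our contribution is the reduction to them.
Lemma~\ref{lem:compact} is a vector form of the standard compactness criterion for
integral operators; see \cite{GLS,Vath} for this circle of ideas. The weighted
norm is Bielecki's \cite{Bielecki}. The closest work in spirit is that of Fan and
Mophou \cite{FanMophou}, Ponce \cite{Ponce}, and Chang et al.\ \cite{CPP}, who
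exploit norm continuity and compactness of solution operators for related
equations. For another fractional system, optimal pairs without Lipschitz
assumptions were obtained by Lian et al.\ \cite{LFL}.

Section~\ref{sec:2} fixes the setting. Section~\ref{sec:3} contains the existence
proof (Theorem~\ref{thm:existence}), followed by a corrected uniqueness statement
(Theorem~\ref{thm:unique}). In Section~\ref{sec:4} the same lemmas are applied to
the Lagrange problem (Theorem~\ref{thm:control}), and Section~\ref{sec:5} treats
an infinite dimensional example.


\section{Preliminaries}
\label{sec:2}

Let $X$ and $Y$ be Banach spaces, with a dense continuous embedding
$Y\subset X$. The operators $E:D(E)\subset X\to Y$, $L:D(L)\subset X\to Y$ and
$M:D(M)\subset X\to X$ are linear, the last two are bijective, and
$D(M)\subset D(L)$. Fix $\alpha,q\in(0,1)$. Our assumptions on the operators are:
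\begin{itemize}
\item[($H_1$)] $A=EL^{-1}$ generates a uniformly bounded analytic semigroup
$Q(\cdot)$ on $Y$, and $0\in\rho(A)$.
\item[($H_2$)] $L^{-1}$ and $LM^{-1}$ restrict to bounded operators on the space
$X_{q}=D((-A)^{q})$, normed by $\Vert x\Vert_{q}=\Vert(-A)^{q}x\Vert_{Y}$.
\item[($H_3$)] Either $Q(\tau)$ is compact on $Y$ for all $\tau>0$, or $L^{-1}$ is
compact on $X_{q}$.
\end{itemize}

\begin{remark}
\label{rem:setting}
The standing assumptions of \cite{DT} imply ($H_1$)--($H_3$). They contain
($H_1$) and the first alternative of ($H_3$). Condition ($H_2$) is used there
tacitly, and is in fact automatic. Indeed, \cite{DT} also requires $E$ closed,
$L^{-1}$ bounded and $D(L)\subset D(E)$, so that $A$ is bounded by the closed
graph theorem. Then $Q(1)=e^{A}$ is compact and invertible, whence
$X_{q}=Y=X$ has finite dimension. Our proofs make no use of this degeneracy, and
each alternative of ($H_3$) occurs in infinite dimensions (Section~\ref{sec:5}).
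\end{remark}

From semigroup theory we need three consequences of ($H_1$)
\cite[Sections~2.5 and~2.6]{Pazy}: $Q(\tau)$ is norm continuous on $Y$ for
$\tau>0$; it restricts to a uniformly bounded, strongly continuous semigroup on
$X_{q}$; and
\begin{equation}
\label{eq:smoothing}
\Vert Q(\tau)\Vert_{Y\to X_{q}}\leq C(1+\tau^{-q}),\quad \tau>0.
\end{equation}
The letter $C$ denotes constants that may vary. We write
$\Omega_{q}=C(J,X_{q})$, and $\mathcal{K}(U,V)$ for the Banach space of compact
operators from $U$ to $V$ with the operator norm. Vector functions are called
measurable if they are strongly measurable, and their integrals are Bochner
integrals. Recall that, for any Banach space $V$, simple functions are dense in
$L^{1}(\mathbb{R},V)$ and translation is continuous there.

Let $\zeta_{\alpha}(\theta)=\sum_{n\geq0}(-\theta)^{n}/(n!\,\Gamma(1-\alpha-\alpha n))$.
We use only that $\zeta_{\alpha}$ is a probability density on $(0,\infty)$ with
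finite mean \cite{ZhouJiao}. With $G(\tau)=L^{-1}Q(\tau)$, set
$$
S_{\alpha}(t)=\int_{0}^{\infty}\zeta_{\alpha}(\theta)G(t^{\alpha}\theta)\,d\theta,
\qquad
T_{\alpha}(t)=\alpha\int_{0}^{\infty}\theta\zeta_{\alpha}(\theta)G(t^{\alpha}\theta)\,d\theta,
$$
$$
R(t)=S_{\alpha}(t)LM^{-1},\qquad K(t)=t^{\alpha-1}T_{\alpha}(t),\qquad
g(t)=\frac{t^{-\alpha}}{\Gamma(1-\alpha)},
$$
where $K$ and $g$ are taken to be zero outside $(0,a]$. Put also
$$
F(t,x)=f(t,B_{1}(t)x,\ldots,B_{r}(t)x).
$$
In \cite{DT} the map $h$ is defined on $\Omega_{q}$ but is written $h(u(s))$. We
allow both readings: $(Hu)(s)$ stands for $h(u)$ if $h:\Omega_{q}\to X_{q}$, and
for $h(u(s))$ if $h:X_{q}\to X_{q}$.

\begin{definition}[See \cite{DT}]
\label{def:mild}
Let $u_{0},v_{0}\in X_{q}$, where $v_{0}$ is the prescribed initial value of $Mu$.
A mild solution of \eqref{eq:1}--\eqref{eq:2} is a fixed point $u\in\Omega_{q}$ of
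\begin{equation}
\label{eq:P}
(Pu)(t)=R(t)\left[v_{0}+\int_{0}^{t}g(t-s)\bigl(u_{0}+(Hu)(s)\bigr)ds\right]
+\int_{0}^{t}K(t-s)F(s,u(s))\,ds.
\end{equation}
\end{definition}


\section{Main results}
\label{sec:3}

The nonlinear terms are subject to the following conditions:
\begin{itemize}
\item[($F_1$)] $F:J\times X_{q}\to Y$ is measurable in $t$ for every $x$, and
continuous in $x$ for almost every $t$.
\item[($F_2$)] There is $b>0$ with $\Vert F(t,x)\Vert_{Y}\leq b(1+\Vert x\Vert_{q})$
on $J\times X_{q}$.
\item[($F_3$)] $h$ is continuous and its range is bounded in $X_{q}$.
\end{itemize}

\begin{theorem}
\label{thm:existence}
Let $\alpha,q\in(0,1)$ and $u_{0},v_{0}\in X_{q}$. Under ($H_1$)--($H_3$) and
($F_1$)--($F_3$), problem \eqref{eq:1}--\eqref{eq:2} has a mild solution on $J$.
\end{theorem}

\begin{remark}
\label{rem:contains}
In \cite[Theorem~1]{DT}, $h$ is bounded and Lipschitz, and $F$ is measurable in
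$t$ and satisfies ($F_2$). Moreover, for each $\varrho>0$ there is $m\in L^{1}(J)$
such that, for almost every $t$,
\begin{equation}
\label{eq:lip}
\Vert F(t,x)-F(t,y)\Vert_{Y}\leq m(t)\Vert x-y\Vert_{q}
\quad\text{whenever }\Vert x\Vert_{q},\Vert y\Vert_{q}\leq\varrho.
\end{equation}
These conditions imply ($F_1$)--($F_3$). By Remark~\ref{rem:setting}, which also
shows that $v_{0}\in X_{q}$ is no restriction there, that theorem is a special
case of Theorem~\ref{thm:existence}.
\end{remark}

To treat the two integrals in \eqref{eq:P} together, let $U=X_{q}\times Y$ and
define, for $t,s\in J$,
$$
\Phi_{t}(s)(x,y)=g(t-s)R(t)x+K(t-s)y,\qquad
(Nu)(s)=\bigl(u_{0}+(Hu)(s),\,F(s,u(s))\bigr).
$$
Then
\begin{equation}
\label{eq:hammerstein}
Pu=R(\cdot)v_{0}+\mathcal{V}Nu,\qquad\text{where }\
(\mathcal{V}\varphi)(t)=\int_{J}\Phi_{t}(s)\varphi(s)\,ds.
\end{equation}
We need one lemma on the kernel and one on the linear operator $\mathcal{V}$.
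Both assume ($H_1$)--($H_3$).

\begin{lemma}
\label{lem:kernel}
The operators $R(t)$, $t\in J$, form a bounded, strongly continuous family on
$X_{q}$, and $K\in L^{1}(\mathbb{R},\mathcal{K}(Y,X_{q}))$. The map
$t\mapsto\Phi_{t}$ is continuous from $J$ into $L^{1}(J,\mathcal{K}(U,X_{q}))$.
\end{lemma}

\begin{proof}
For $0<\varepsilon<\tau$, factor $G(\tau)$ as
$$
Y\xrightarrow{\;Q(\tau-\varepsilon)\;}Y\xrightarrow{\;Q(\varepsilon)\;}X_{q}
\xrightarrow{\;L^{-1}\;}X_{q}.
$$
The first factor is norm continuous in $\tau$, and the first or the last is
compact. So $G$ is continuous from $(0,\infty)$ into $\mathcal{K}(Y,X_{q})$, and
by restriction into $\mathcal{K}(X_{q},X_{q})$. On $X_{q}$ it is also strongly
continuous at $0$. For $0<t\leq a$ we have, using \eqref{eq:smoothing},
$$
\Vert G(t^{\alpha}\theta)\Vert_{X_{q}\to X_{q}}\leq C,\qquad
\theta\,\Vert G(t^{\alpha}\theta)\Vert_{Y\to X_{q}}\leq Ct^{-\alpha q}(1+\theta).
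$$
As $(1+\theta)\zeta_{\alpha}(\theta)$ is integrable, the integrals
$S_{\alpha}(t)$ and $T_{\alpha}(t)$ converge in $\mathcal{K}(X_{q},X_{q})$ and
$\mathcal{K}(Y,X_{q})$, respectively. By dominated convergence they are norm
continuous on $(0,a]$, and $S_{\alpha}$ is strongly continuous on $J$. The same
bounds show that $R$ is bounded and that
\begin{equation}
\label{eq:K}
\Vert K(t)\Vert\leq Ct^{\alpha(1-q)-1},\quad 0<t\leq a,
\end{equation}
so $K$ is integrable.

By continuity of translations, $t\mapsto K(t-\cdot)$ and $t\mapsto g(t-\cdot)$ are
continuous in the $L^{1}$ norm over $J$. Hence so is $t\mapsto g(t-\cdot)R(t)$:
for $t>0$ because $R$ is norm continuous there, and at $t=0$ because $R$ is
bounded and $\Vert g(t-\cdot)\Vert_{L^{1}(J)}\to0$.
\end{proof}

\begin{lemma}
\label{lem:compact}
The operator $\mathcal{V}:L^{\infty}(J,U)\to\Omega_{q}$ is compact. If
$\varphi_{n},\varphi$ lie in a bounded subset of $L^{\infty}(J,U)$ and
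$\varphi_{n}(s)\to\varphi(s)$ weakly for almost every $s$, then
$\mathcal{V}\varphi_{n}\to\mathcal{V}\varphi$ in $\Omega_{q}$.
\end{lemma}

\begin{proof}
The image of a bounded set is equicontinuous, by Lemma~\ref{lem:kernel} and
$$
\Vert(\mathcal{V}\varphi)(t)-(\mathcal{V}\varphi)(t')\Vert_{q}
\leq\Vert\Phi_{t}-\Phi_{t'}\Vert_{L^{1}}\Vert\varphi\Vert_{\infty}.
$$
Fix $t$ and approximate $\Phi_{t}$ in $L^{1}$ by simple functions
$\sum_{i}\mathbf{1}_{J_{i}}C_{i}$ with $C_{i}\in\mathcal{K}(U,X_{q})$. Then
$\varphi\mapsto(\mathcal{V}\varphi)(t)$ is a norm limit of the compact operators
$\varphi\mapsto\sum_{i}C_{i}\int_{J_{i}}\varphi$, and so is compact. By the
Arzel\`a--Ascoli theorem, $\mathcal{V}$ is compact.

For the second claim, compactness of $\Phi_{t}(s)$ gives
$\Phi_{t}(s)\varphi_{n}(s)\to\Phi_{t}(s)\varphi(s)$ in norm for almost every $s$.
Thus $\mathcal{V}\varphi_{n}\to\mathcal{V}\varphi$ pointwise by dominated
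convergence, and uniformly by equicontinuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
For $u\in\Omega_{q}$ the function $Nu$ is measurable, as one sees from ($F_1$) by
approximating $u$ with step functions in $F(s,u(s))$. By ($F_1$)--($F_3$), $N$ maps
bounded sets to bounded subsets of $L^{\infty}(J,U)$, and $u_{n}\to u$ implies
$Nu_{n}\to Nu$ almost everywhere. By \eqref{eq:hammerstein} and the two lemmas,
$P:\Omega_{q}\to\Omega_{q}$ is therefore continuous and maps bounded sets to
relatively compact sets.

Since $R$ and $h$ are bounded and $g$ and $K$ are integrable, ($F_2$) gives a
constant $c>0$, independent of $u$ and $t$, with
$$
\Vert(Pu)(t)\Vert_{q}\leq c+b\int_{0}^{t}\Vert K(t-s)\Vert\,\Vert u(s)\Vert_{q}\,ds.
$$
Take $\lambda>0$ so large that
$b\int_{0}^{a}e^{-\lambda s}\Vert K(s)\Vert\,ds\leq\frac12$. In the equivalent norm
$|u|_{\lambda}=\sup_{t\in J}e^{-\lambda t}\Vert u(t)\Vert_{q}$ we obtain
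\begin{equation}
\label{eq:ball}
|Pu|_{\lambda}\leq c+\tfrac12|u|_{\lambda}.
\end{equation}
Thus $P$ is a continuous map of the closed ball $|u|_{\lambda}\leq2c$ into a
compact subset of that ball. By Schauder's theorem it has a fixed point.
\end{proof}

This completes the proof of the main theorem. We turn to uniqueness.

\begin{remark}
\label{rem:nonunique}
Contrary to \cite[Theorem~2]{DT}, the hypotheses recalled in
Remark~\ref{rem:contains} do not give uniqueness. Take $X=Y=\mathbb{R}$, $r=1$,
$L=M=B_{1}=1$, $E=-1$, $h=0$ and $u_{0}=v_{0}=0$. Here $T_{\alpha}$ is positive and
decreasing, so
$$
w(t):=\int_{0}^{t}K(s)\,ds\geq T_{\alpha}(a)\,t^{\alpha}/\alpha .
$$
Let $f(t,x)=\min\{1,|x|/w(t)\}$ for $t>0$, and $f(0,x)=0$. This function is bounded
and satisfies \eqref{eq:lip} with $m=1/w\in L^{1}(J)$. Since $f(t,0)=0$ and
$f(t,w(t))=1$ for $t>0$, both $0$ and $w$ are mild solutions. The singularity
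$t^{-\alpha}$ of $m$ is the one familiar from Nagumo type criteria \cite{Diethelm}.
\end{remark}

Uniqueness is restored if $h$ acts pointwise and $m$ is more integrable; for the
exponent, compare \cite[Lemma~13]{CFT}.

\begin{theorem}
\label{thm:unique}
In the situation of Theorem~\ref{thm:existence}, let $h:X_{q}\to X_{q}$ be
Lipschitz, and suppose that for each $\varrho$ condition \eqref{eq:lip} holds with
some $m\in L^{\sigma}(J)$, where $\sigma\alpha(1-q)>1$. Then there is exactly one
mild solution.
\end{theorem}

\begin{proof}
Let $u,v$ be mild solutions, both bounded by $\varrho$. By \eqref{eq:K},
$K\in L^{\sigma'}$, where $\sigma'$ is the exponent conjugate to $\sigma$. From
\eqref{eq:P} and H\"older's inequality,
$$
|u-v|_{\lambda}\leq\Bigl(C\Vert e^{-\lambda\cdot}g\Vert_{L^{1}}
+\Vert m\Vert_{L^{\sigma}}\Vert e^{-\lambda\cdot}K\Vert_{L^{\sigma'}}\Bigr)|u-v|_{\lambda},
$$
with $C$ independent of $\lambda>0$. The factor in parentheses tends to $0$ as
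$\lambda\to\infty$, so $u=v$.
\end{proof}


\section{Optimal multi-integral controls}
\label{sec:4}

Let $Z$ be a separable reflexive Banach space and $1<p<\infty$. Let $\omega$ be a
measurable multifunction on $J$ whose values are nonempty closed convex subsets of
a fixed bounded subset of $Z$. The set $U_{ad}$ of its measurable selections is
nonempty, by the Kuratowski--Ryll-Nardzewski theorem \cite{HP}. It is bounded,
closed and convex in the reflexive space $L^{p}(J,Z)$, hence weakly sequentially
compact. We assume:
\begin{itemize}
\item[($F_4$)] $\mathcal{B}_{1},\ldots,\mathcal{B}_{k}$ are $L^{\infty}$ functions on
$J$ with values in the bounded operators from $Z$ to $Y$.
\end{itemize}
For $z=(z_{1},\ldots,z_{k})\in U_{ad}^{k}$, the controlled equation is
\begin{equation}
\label{eq:control}
{}^{C}D^{\alpha}_{t}[Lu(t)]=Eu(t)+F(t,u(t))+(\mathcal{B}z)(t),\qquad
(\mathcal{B}z)(t)=\sum_{j=1}^{k}\int_{0}^{t}\mathcal{B}_{j}(s)z_{j}(s)\,ds.
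\end{equation}
Call $(u,z)\in\Omega_{q}\times U_{ad}^{k}$ an admissible pair if $u$ is a mild
solution of \eqref{eq:control} and \eqref{eq:2}, that is, if
\begin{equation}
\label{eq:pair}
u=R(\cdot)v_{0}+\mathcal{V}\bigl(Nu+(0,\mathcal{B}z)\bigr).
\end{equation}

\begin{corollary}
\label{cor:control}
Under ($F_4$) and the hypotheses of Theorem~\ref{thm:existence}, every
$z\in U_{ad}^{k}$ belongs to an admissible pair, and the states of all admissible
pairs form a relatively compact subset of $\Omega_{q}$.
\end{corollary}

\begin{proof}
The function $F+\mathcal{B}z$ satisfies ($F_1$) and ($F_2$) with $b$ independent of
$z$. So Theorem~\ref{thm:existence} applies, and \eqref{eq:ball} holds with $c$ and
$\lambda$ independent of $z$. Every state thus satisfies $|u|_{\lambda}\leq2c$. Now
use \eqref{eq:pair} and the compactness of $\mathcal{V}$.
\end{proof}

For the cost we assume:
\begin{itemize}
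\item[($F_5$)] $\mathcal{L}:J\times X_{q}\times Z^{k}\to[0,\infty]$ is Borel
measurable. For almost every $t$, the function $\mathcal{L}(t,x,y)$ is convex in
$y$, and is sequentially lower semicontinuous in $(x,y)$ for the norm topology of
$X_{q}$ and the weak topology of $Z^{k}$.
\end{itemize}
The Lagrange problem is to
\begin{equation}
\label{LP}
\tag{$LP$}
\text{minimize}\quad\mathcal{J}(u,z)=\int_{0}^{a}\mathcal{L}(t,u(t),z(t))\,dt
\quad\text{over all admissible pairs.}
\end{equation}

\begin{theorem}
\label{thm:control}
Under ($F_4$), ($F_5$) and the hypotheses of Theorem~\ref{thm:existence}, problem
\eqref{LP} has a solution.
\end{theorem}

\begin{proof}
We may suppose that the infimum is finite. Take a minimizing sequence
$(u_{n},z_{n})$ of finite cost. By Corollary~\ref{cor:control} we may assume that
$u_{n}\to u$ in $\Omega_{q}$ and $z_{n}\to z\in U_{ad}^{k}$ weakly in $L^{p}$. Then
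$(\mathcal{B}z_{n})(s)\to(\mathcal{B}z)(s)$ weakly for each $s$.
Lemma~\ref{lem:compact} lets us pass to the limit in \eqref{eq:pair}, so $(u,z)$ is
admissible.

It remains to prove lower semicontinuity of the cost, for which we recall the
classical argument by convex combinations (cf.\ \cite{Berkovitz,Balder}). Mazur's
lemma gives finite convex combinations $\sum_{i\geq n}\mu_{ni}z_{i}$ within
$2^{-n}$ of $z$ in $L^{p}$; they converge to $z$ almost everywhere. Put
$\ell_{i}(t)=\mathcal{L}(t,u_{i}(t),z_{i}(t))$. Fix $t$ outside a null set, and let
$\chi$ be a continuous real affine function with $\chi<\mathcal{L}(t,u(t),\cdot)$
on $Z^{k}$. Then $\ell_{i}(t)\geq\chi(z_{i}(t))$ for all large $i$. Otherwise, along
a subsequence violating this inequality, the bounded sequence $z_{i}(t)$ would
have a weak limit $y$, and ($F_5$) would give
$\mathcal{L}(t,u(t),y)\leq\chi(y)$. Consequently,
$$
\liminf_{n\to\infty}\sum_{i\geq n}\mu_{ni}\ell_{i}(t)
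\geq\sup_{\chi}\chi(z(t))=\mathcal{L}(t,u(t),z(t)),
$$
since a nonnegative, convex, lower semicontinuous function is the supremum of its
continuous affine minorants. By Fatou's lemma,
$\mathcal{J}(u,z)\leq\lim_{n}\sum_{i\geq n}\mu_{ni}\mathcal{J}(u_{i},z_{i})
=\inf\mathcal{J}$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:control} contains \cite[Theorem~3]{DT}, provided the lower
semicontinuity assumed there, for which no topology is named, refers to the weak
topology of $Z^{k}$. With the norm topology the statement is false. To see this,
take the scalar system of Remark~\ref{rem:nonunique} with $f=0$. Let $k=p=2$, let
$Z$ be the real space $L^{2}(0,\infty)$, and let $\omega(t)$ be its closed unit
ball. The map $\eta(x)=|x|^{-1/2}\mathbf{1}_{(0,|x|)}$, $\eta(0)=0$, is weakly
continuous from $\mathbb{R}$ to $Z$. Put $\mathcal{B}_{1}=0$,
$\mathcal{B}_{2}=\langle\eta(1),\cdot\rangle$ and
$$
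\mathcal{L}(t,x,y_{1},y_{2})=\Vert y_{1}\Vert^{2}+\Vert y_{2}\Vert^{2}
+\bigl(1-\langle\eta(x),y_{1}\rangle\bigr)^{2}\geq\tfrac12+\Vert y_{2}\Vert^{2}.
$$
This integrand is norm continuous, and is convex and coercive in the controls. For
$0<\varepsilon\leq1$, the control $z_{2}=\varepsilon\eta(1)$ gives a state $u>0$ on
$(0,a]$, and with $z_{1}=\eta(u)/2$ the cost is $a(\frac12+\varepsilon^{2})$. The
infimum is therefore $a/2$. A minimizer would have $z_{2}=0$, hence $u=0$ and cost
at least $a$, a contradiction.
\end{remark}


\section{An example}
\label{sec:5}

For any $\alpha\in(0,1)$, consider on $J\times(0,\pi)$ the equation
$$
{}^{C}D^{\alpha}_{t}[u-u_{xx}]=u_{xx}+\sqrt{|u|}
+\sum_{j=1}^{k}\int_{0}^{t}z_{j}(s,x)\,ds,\qquad u(t,0)=u(t,\pi)=0.
$$
Let $X=Y=Z=L^{2}(0,\pi)$, let $E$ be the second derivative with domain
$H^{2}\cap H^{1}_{0}$, and let $L=M=I-E$. We impose \eqref{eq:2} with
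$h(u)=u(a)/(1+\Vert u(a)\Vert_{q})$, which satisfies ($F_3$).

The operator $A$ is diagonal in the basis $\sin nx$, with eigenvalues
$-n^{2}/(1+n^{2})\in(-1,-\frac12]$. Hence ($H_1$) holds and $X_{q}=L^{2}(0,\pi)$,
with an equivalent norm. The semigroup is not compact, but $L^{-1}$ is, and
$LM^{-1}=I$; this gives ($H_2$) and ($H_3$). The map $F(t,u)=\sqrt{|u|}$ is not
Lipschitz near $0$, but it satisfies ($F_1$) and ($F_2$) because
$$
\bigl\Vert\sqrt{|u|}-\sqrt{|v|}\bigr\Vert_{L^{2}}^{2}
\leq\Vert u-v\Vert_{L^{1}}\leq\sqrt{\pi}\,\Vert u-v\Vert_{L^{2}}.
$$
Let $\mathcal{B}_{j}=I$ and let $\omega(t)$ be the closed unit ball. For all
$u_{0},v_{0}\in L^{2}(0,\pi)$, Corollary~\ref{cor:control} gives a mild solution for
each admissible control, and Theorem~\ref{thm:control} gives a pair that minimizes
$$
\int_{0}^{a}\Bigl(\Vert u(t)\Vert_{L^{2}}^{2}
+\sum_{j=1}^{k}\Vert z_{j}(t)\Vert_{L^{2}}^{2}\Bigr)dt.
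$$

If instead $L=M=I$ and $q=\frac12$, then $A=E$ is unbounded, $X_{q}=H^{1}_{0}$, and
the first alternative of ($H_3$) holds. The same conclusions follow for
$u_{0},v_{0}\in H^{1}_{0}$, and the nonlinearity may now be $\sqrt{|u_{x}|}$.


\end{document}
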